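# On Differentiability of Quasiconvex Functions: Uniformity of the Limit and Sufficient Families of Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix proved that a quasiconvex function on $\mathbb R^n$ which is differentiable at a point along every line is Fréchet-differentiable there. We extend this theorem by two exact characterizations. Both hold for all quasiconvex functions on $\mathbb R^n$ and for upper semicontinuous quasiconvex functions on any locally convex space. First, differentiability with respect to one bornology always implies differentiability with respect to another if and only if every null sequence of the dual for the first is null for the second. On Banach spaces, these are exactly the implications valid for continuous convex functions. Second, differentiability along a given family of lines, with at least one nonzero derivative, always implies Hadamard-differentiability (Fréchet-differentiability on $\mathbb R^n$) if and only if the family meets every open wedge. On $\mathbb R^n$, $n\ge2$, the lines of $2n-3$ fixed planes suffice for this, and fewer planes do not when $n=2^s+1$. We also determine the families of lines which suffice when all the derivatives may vanish.

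**Key Words.** Quasiconvex functions, Gâteaux-differentiability, Hadamard-differentiability, Fréchet-differentiability, bornologies, directional derivatives.

## 1. Introduction

Let $X\neq\{0\}$ be a real Hausdorff locally convex space with dual $X^*$. Consider a function $f:X\to[-\infty,+\infty]$ which is finite at $x_0$, and put
$$f_t(h)=[f(x_0+th)-f(x_0)]/t,\qquad t>0,\ h\in X.$$
The limit of $f_t(h)$ as $t\to0_+$, when it exists, is written $f'(x_0,h)$.

By a *bornology* we mean a nonempty family $\beta$ of nonempty bounded subsets of $X$ which is stable under translations and under multiplication by nonzero scalars. We call $f$ *$\beta$-differentiable* at $x_0$ if there is $c\in X^*$ such that $f_t\to c$ uniformly on each member of $\beta$ as $t\to0_+$. The finite, compact, weakly compact and bounded sets give Gâteaux-, Hadamard-, weak Hadamard- and Fréchet-differentiability, respectively. A sequence in $X^*$ is *$\beta$-null* if it tends to $0$ uniformly on each member of $\beta$.

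A *family of lines* is a nonempty union $V$ of one-dimensional subspaces of $X$. We call $f$ *differentiable along $V$* at $x_0$ if $f'(x_0,v)$ exists, is finite, and equals $-f'(x_0,-v)$ for every $v\in V$.

Crouzeix (Ref. 1, Theorem 2.1) showed that Gâteaux-differentiability of a quasiconvex function on $\mathbb R^n$ implies Fréchet-differentiability. He also showed that differentiability along all lines suffices, and that differentiability along the coordinate axes does not.

Later work has relied on functions which are monotone with respect to a convex cone with nonempty interior (Refs. 2 and 3). For these, Borwein and Wang showed that Gâteaux-differentiability implies Hadamard-differentiability in Banach spaces (Ref. 3, Proposition 16). Rabier (Ref. 4), Zajíček (Ref. 5), and Tišer and Zajíček (Ref. 6) studied the size of the set of points where a quasiconvex function on a Banach space is differentiable. For convex and for Lipschitz functions on Banach spaces, the coincidence of different kinds of differentiability was characterized by Borwein, Fabian and Vanderwerff (Refs. 7 and 8). Zajíček (Ref. 9) deduced differentiability of general mappings from Hadamard directional derivatives in a total set of directions, outside an exceptional set of points.

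Our statements concern an arbitrary prescribed point. We call a function *admissible* if it is quasiconvex and either $X$ is finite-dimensional or the function is upper semicontinuous.

In Section 2, we prove that $\beta$-differentiability implies $\gamma$-differentiability for all admissible functions exactly when every $\beta$-null sequence is $\gamma$-null. The case $X=\mathbb R^n$ is Crouzeix's theorem.

In Section 3, we characterize the families of lines which force differentiability of an admissible function having a nonzero derivative along one of them. These families can be nowhere dense. To our knowledge, the characterization is new even on $\mathbb R^n$. We then treat the case where all the derivatives may vanish.

In Section 4, we examine how far upper semicontinuity can be relaxed on a Banach space.

We use the following conventions. A function $f$ is quasiconvex if
$$f((1-s)x+sy)\le\max[f(x),f(y)],\qquad x,y\in X,\ s\in[0,1].$$
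The sets $\{f<\lambda\}$ and $\{f\le\lambda\}$ are then convex, and each $f_t$ is quasiconvex. A *wedge* is a set $\{\varphi>0\}\cap\{\psi>0\}$, where $\varphi,\psi\in X^*$ are linearly independent. The closure of a set $A$ is $\bar A$, and $r^+=\max[r,0]$. In the lemmas and proofs, we normalize $x_0=0$ and $f(0)=0$.

## 2. Comparison of the Different Kinds of Differentiation

The difference quotients of a continuous convex function are monotone in $t$ and equicontinuous for small $t$. Neither property is available for quasiconvex functions. We shall bound $f_t$ from above by a separation argument. The first two lemmas give the bound from below, and the third gives the functions needed for the converse.

Part (a) of the first lemma is a form of the known fact that a quasiconvex function decreases toward a lower level set with nonempty interior (see Refs. 4 and 5).

**Lemma 2.1.** Let $f$ be quasiconvex. Assume one of the following:

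(a) there are $b\in X$ and $\delta>0$ such that $f\le-\delta$ in a neighborhood of $b$ and $f'(0,b)=0$;

(b) $f$ is admissible and $f'(0,h)=0$ for all $h\in X$.

Then, for every bounded set $G$,
$$\liminf_{t\to0_+}\ \inf_G f_t\ge0.\tag{1}$$

**Proof.** (a) Choose $s>0$ such that $f(b-h/s)\le-\delta$ for all $h\in G$, and put $\tau=ts/(1+ts)$. Since
$$\tau b=(1-\tau)th+\tau(b-h/s),$$
we have $f(\tau b)\le\max[f(th),-\delta]$. Now $f(\tau b)=o(t)$, so $f(\tau b)>-\delta$ for small $t$. For such $t$, we get $f(th)\ge f(\tau b)$ for all $h\in G$, and (1) follows.

(b) We may assume that $N=\{f<0\}$ is nonempty. If $f$ is upper semicontinuous, (a) applies to any $b\in N$.

Let $X$ be finite-dimensional, and let $A$ be the affine hull of $N$. If $0\notin A$, then $f\ge0$ near $0$, and (1) holds. Otherwise, $A$ is a subspace and $f_t\ge0$ outside $A$. The affine hulls of the sets $\{f\le-1/k\}$ increase with $k$, so one of them equals $A$. Take $b$ in the relative interior of that convex set, and apply (a) to the restriction of $f$ to $A$. $\square$

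**Lemma 2.2.** Let $f$ be quasiconvex, and let $\gamma$ be a bornology. Let $c\in X^*$ and $e\in X$ satisfy $c(e)=1$ and $f'(0,\pm e)=\pm1$. If
$$\limsup_{t\to0_+}\ \sup_G\,(f_t-c)\le0,\qquad\text{for every }G\in\gamma,\tag{2}$$
then $f$ is $\gamma$-differentiable at $0$ with derivative $c$.

**Proof.** Suppose not. By (2), and since $c$ is bounded on bounded sets, there are $G\in\gamma$, $h_k\in G$, $t_k\to0_+$, and real numbers $a<l$ such that
$$c(h_k)\to l,\qquad f_{t_k}(h_k)<a.$$
Take $v\in\mathbb Re$ with $a<c(v)<l$. Then take $s\in\,]0,1[$ so small that $[c(v)-(1-s)l]/s<a$. The vectors
$$w_k=[v-(1-s)h_k]/s$$
lie in one member of $\gamma$, and $\lim c(w_k)<a$. By (2), $f_{t_k}(w_k)<a$ for large $k$. Since $v=(1-s)h_k+sw_k$, it follows that $f_{t_k}(v)<a$. This is impossible, because $f_{t_k}(v)\to c(v)>a$. $\square$

The next function is a truncated version of a construction used for convex functions in Refs. 7 and 8. The truncation makes it continuous even when the sequence is not equicontinuous.

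**Lemma 2.3.** Given a sequence $(\varphi_k)_{k\ge1}$ in $X^*$, let
$$g(x)=\sup_k\ \min\big[1/k,\ (|\varphi_k(x)|-1/k)^+\big].$$
Then $g$ is bounded, continuous and quasiconvex, and $g(0)=0$. On a nonempty bounded set $B$, the quotients $g_t$ at the origin tend uniformly to $0$ if and only if the $\varphi_k$ do.

**Proof.** The $k$th term is continuous and quasiconvex, with values in $[0,1/k]$. So $g$ is quasiconvex and is the uniform limit of the finite maxima.

Suppose that $\varphi_k\to0$ uniformly on $B$, and let $\varepsilon>0$. There is $K$ such that, for every $t>0$, the terms of index $k>K$ are at most $\varepsilon t$ on $tB$. The first $K$ terms vanish on $tB$ for small $t$. Hence $0\le g_t\le\varepsilon$ on $B$ for small $t$.

Conversely, suppose that $|\varphi_k(h_k)|\ge\varepsilon>0$ for infinitely many $k$, with $h_k\in B$. For these $k$ and $t_k=2/(k\varepsilon)$, we have $g(t_kh_k)\ge1/k$, that is, $g_{t_k}(h_k)\ge\varepsilon/2$. $\square$

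**Theorem 2.1.** For two bornologies $\beta,\gamma$ on $X$, the following are equivalent.

(a) Every admissible function which is $\beta$-differentiable at a point is $\gamma$-differentiable there.

(b) The same holds for every bounded continuous quasiconvex function.

(c) Every $\beta$-null sequence in $X^*$ is $\gamma$-null.

If $X$ is a Banach space, they are also equivalent to:

(d) Every continuous convex function $X\to\mathbb R$ which is $\beta$-differentiable at a point is $\gamma$-differentiable there.

**Proof.** Statement (a) contains (b) and (d), and Lemma 2.3 shows that (b) implies (c).

On a Banach space, a $\beta$-null sequence $(\varphi_k)$ is weak$^*$ null, hence norm bounded. The convex function $\sup_k(|\varphi_k|-1/k)^+$ is then Lipschitz, and the last two paragraphs of the proof of Lemma 2.3 apply to it unchanged. So (d) implies (c), as in Refs. 7 and 8.

Assume (c). Let $f$ be admissible and $\beta$-differentiable at $0$, with derivative $c$. Choose $e$ with $c(e)=1$ if $c\neq0$, and put $e=0$ if $c=0$.

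**(A) Bound from above.** We prove (2). If it fails, there are $G\in\gamma$, $h_k\in G$, $t_k\to0_+$, and real numbers $l<a$ such that
$$c(h_k)\to l,\qquad f_{t_k}(h_k)\ge a.$$
Put $u=le$, so that $c(u)=l$ whether or not $c=0$. Consider the convex sets
$$C_k=\{w\mid f_{t_k}(u+w)<a\}.$$

For large $k$, $C_k$ is a neighborhood of $0$. Indeed, if $f$ is upper semicontinuous, $C_k$ is open and eventually contains $0$. If $X$ is finite-dimensional, fix a basis $(y_i)$ with $|c(y_i)|<a-l$; then $C_k$ eventually contains all the vectors $\pm y_i$.

Since $h_k-u\notin C_k$, the Hahn–Banach theorem gives, for large $k$, a functional $\varphi_k\in X^*$ with
$$\varphi_k\le1\ \text{ on }C_k,\qquad\varphi_k(h_k-u)=1.\tag{3}$$

We claim that, along any subsequence,
$$w_k\in B\in\beta\ \text{ and }\ c(w_k)\to0\quad\Longrightarrow\quad\varphi_k(w_k)\to0.\tag{4}$$
For each real $M\ne0$, the vectors $u+Mw_k$ lie in one member of $\beta$, so $f_{t_k}(u+Mw_k)\to l<a$. By (3), $M\varphi_k(w_k)\le1$ for large $k$. As $M$ is arbitrary, (4) follows.

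For $\eta=(a-l)/2$, the vectors $\pm\eta e$ eventually belong to $C_k$. Hence $(\varphi_k(e))$ is bounded, and we may assume that it converges to some $\kappa$. Put
$$\psi_k=\varphi_k-\kappa c.$$

The sequence $(\psi_k)$ is $\beta$-null. Otherwise, along a subsequence, there would be $w_k\in B\in\beta$ with $|\psi_k(w_k)|\ge\varepsilon>0$ and $c(w_k)\to r\in\mathbb R$. Applying (4) to $w_k-re$ gives $\varphi_k(w_k)\to\kappa r$. Thus $\psi_k(w_k)\to0$, a contradiction.

By (c), $(\psi_k)$ tends to $0$ uniformly on $G-u$. However, (3) gives
$$\psi_k(h_k-u)=1-\kappa[c(h_k)-l]\to1.$$
This contradiction proves (2).

**(B) Bound from below.** If $c=0$, combine (2) with Lemma 2.1(b). If $c\neq0$, apply Lemma 2.2. $\square$

In finite dimension, (c) always holds, and we recover Theorem 2.1 of Ref. 1. In infinite dimension, known results on sequences of functionals give the following.

**Corollary 2.1.** Consider the upper semicontinuous quasiconvex functions on $X$, and their differentiability at an arbitrary point.

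(a) If $X$ is barrelled, Gâteaux-differentiability implies Hadamard-differentiability.

(b) If $X$ is a Fréchet space, Gâteaux-differentiability implies Fréchet-differentiability for all these functions if and only if $X$ is a Montel space.

(c) If $X$ is a Banach space, weak Hadamard-differentiability implies Fréchet-differentiability for all these functions if and only if $X$ contains no isomorphic copy of $\ell_1$.

**Proof.** We check condition (c) of Theorem 2.1. In the dual of a barrelled space, a weak$^*$ null sequence is equicontinuous, so it converges uniformly on compact sets. A Fréchet space is Montel if and only if every weak$^*$ null sequence of its dual converges uniformly on bounded sets (Bonet, Lindström and Valdivia, Ref. 10). A Banach space contains no copy of $\ell_1$ if and only if every sequence of its dual which tends to $0$ uniformly on weakly compact sets is norm null (Ørno, Ref. 11). $\square$

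For Banach spaces and points which are not minimizers, part (a) is essentially contained in the cone-monotonicity arguments of Refs. 3 and 4, and we do not claim that case as new.

## 3. Differentiation Along a Family of Lines

A convex function on $\mathbb R^n$ is differentiable as soon as it is differentiable along the $n$ axes. We now look for the families of lines which play this role for quasiconvex functions.

The relevant condition is that $V$ meet every wedge. Equivalently, every continuous linear map of $X$ onto $\mathbb R^2$ sends $V$ to a dense set. Sets with this property occur in operator theory, where Feldman calls them 2-weakly dense (Ref. 12).

**Lemma 3.1.** Let the family of lines $V$ meet every wedge, and let $c\in X^*$, $c\ne0$. Then $V\cap\{c<0\}$ is nonempty, and every $\varphi\in X^*$ which is nonpositive on this set is a multiple of $c$.

**Proof.** If $\dim X=1$, then $V=X$ and both claims are clear. Otherwise, there are functionals $\varphi$ independent of $c$. For each of them, $V$ meets the wedge $\{-c>0\}\cap\{\varphi>0\}$. $\square$

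We shall use the condition

(S) there are $\delta>0$ and a nonempty open set $\Omega$ such that $f\le f(x_0)-\delta$ on $\Omega$.

With $W$ ranging over the neighborhoods of $h$, define
$$p(h)=\inf_{W,\ \tau>0}\ \sup\{f_t(h')\mid h'\in W,\ 0<t<\tau\},\qquad P_a=\{p<a\},\quad a\in\mathbb R.$$

**Lemma 3.2.** Let $f$ be quasiconvex and satisfy (S). The sets $P_a$ are open and convex, and $P_{\lambda a}=\lambda P_a$ for $\lambda>0$. If $f'(0,v)$ exists and is finite, then
$$v\in P_a\ \Longrightarrow\ f'(0,v)<a\ \Longrightarrow\ v\in\bar P_a.\tag{5}$$

**Proof.** Openness and the first implication in (5) follow from the definition of $p$. Homogeneity follows from $f_t(\lambda h)=\lambda f_{\lambda t}(h)$.

If $h_1,h_2\in P_a$, there are $a'<a$ and a neighborhood $U$ of $0$ such that $f_t\le a'$ on $h_1+U$ and on $h_2+U$ for small $t$. The same bound then holds on $h+U$ for every $h$ in the segment $[h_1,h_2]$. So $P_a$ is convex.

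For the second implication, fix $s>0$. For $z\in\Omega$ and $0<t<1/s$,
$$t(v+sz)=(1-ts)\,\frac{tv}{1-ts}+ts\,z.$$
Therefore,
$$f_t(v+sz)\le\max\Big[\frac1t f\Big(\frac{tv}{1-ts}\Big),\ -\frac\delta t\Big].$$
The right-hand side does not depend on $z$ and tends to $f'(0,v)$. Thus $p\le f'(0,v)$ on the open set $v+s\Omega$. Fix $z\in\Omega$ and let $s\to0_+$. $\square$

The next proposition assumes no semicontinuity, and no relation between the derivatives along different lines.

**Proposition 3.1.** Let the family of lines $V$ meet every wedge. Let $f$ be quasiconvex, satisfy (S), and be differentiable along $V$ at $x_0$, with $f'(x_0,v)\ne0$ for some $v\in V$. Then $p\in X^*$, and $f$ is Hadamard-differentiable at $x_0$ with derivative $p$.

**Proof.** Write $d(v)=f'(0,v)$ for $v\in V$. Then $d(\lambda v)=\lambda d(v)$ for all real $\lambda$.

We shall use the following remark twice. Let $P$ be a nonempty open convex set, and let $c\in X^*$, $c\neq0$. If every functional of $X^*$ bounded above on $P$ is a multiple of $c$, then $P=c^{-1}(I)$ for the open interval $I=c(P)$. Indeed, for $y\notin P$ there is $\varphi\in X^*$ with $\varphi<\varphi(y)$ on $P$. Since $\varphi$ is a multiple of $c$, we have $c(y)\notin I$.

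**(A) The set $P_1$.** By (5), $P_1$ is neither empty nor equal to $X$. Choose $c\in X^*$, $c\ne0$, bounded above on $P_1$.

The cone $\{v\in V\mid d(v)\le0\}$ lies in $\bar P_1$. Hence every functional bounded above on $P_1$ is nonpositive on this cone. Applied to $c$ and $-v$, this shows that $d(v)\ge0$ implies $c(v)\ge0$. In other words,
$$v\in V,\ c(v)<0\quad\Longrightarrow\quad d(v)<0.\tag{6}$$
So every functional bounded above on $P_1$ is nonpositive on $V\cap\{c<0\}$, and is a multiple of $c$ by Lemma 3.1. Consequently, $P_1=c^{-1}(I)$ for an open interval $I$.

By Lemma 3.1, there are vectors $e\in V$ with $c(e)=1$. For any such $e$, (6) gives $d(e)>0$, and (5) applied on the line $\mathbb Re$ gives
$$I=\,]-\infty,1/d(e)[.$$
Thus $d(e)$ is the same for all these $e$. After multiplying $c$ by this positive constant, we have
$$d=c\ \text{ on }V\cap\{c\ne0\},\qquad P_1=\{c<1\}.\tag{7}$$
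From now on, $e$ is a vector of $V$ with $c(e)=d(e)=1$.

**(B) The set $P_{-1}$.** By (5) and (7), $\bar P_{-1}$ contains $V\cap\{c<-1\}$, and hence also $V\cap\{c=-1\}$.

Let $\varphi\in X^*$ satisfy $\varphi\le M$ on $P_{-1}$. For $v\in V$ with $c(v)<0$, we get $\varphi(v/|c(v)|)\le M$, that is, $(\varphi+Mc)(v)\le0$. By Lemma 3.1, $\varphi$ is a multiple of $c$. So $P_{-1}=c^{-1}(J)$ for an open interval $J$, and (5) applied on $\mathbb Re$ gives $J=\,]-\infty,-1[$.

**(C) Conclusion.** By homogeneity, $P_a=\{c<a\}$ for all $a\neq0$. Hence $p=c$.

Given $\varepsilon>0$, each point of $X$ therefore has a neighborhood on which $f_t-c<\varepsilon$ for all small $t$. A finite covering gives (2) for the bornology of compact sets. Lemma 2.2 completes the proof. $\square$

**Theorem 3.1.** For a family of lines $V$ in $X$, the following are equivalent.

(a) Every admissible function which is differentiable along $V$ at a point, with a nonzero derivative along at least one line of $V$, is Hadamard-differentiable there.

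(b) Every continuous quasiconvex function $X\to\mathbb R$ which is differentiable along $V$ at a point, with a nonzero derivative along at least one line of $V$, is Gâteaux-differentiable there.

(c) $V$ meets every wedge.

For $X=\mathbb R^n$, statement (a) concerns all quasiconvex functions, and its conclusion is Fréchet-differentiability.

**Proof.** Statement (a) contains (b). To deduce (a) from (c), it suffices by Proposition 3.1 to verify (S). The set $N=\{f<0\}$ contains a segment $]0,v]$ with $v\ne0$. If $f$ is upper semicontinuous, this gives (S).

Let $X$ be finite-dimensional. Because of this segment, the affine hull of $N$ is a subspace. We show that it is $X$. The set
$$Q=\{h\mid\limsup_{t\to0_+}f_t(h)\le0\}$$
is a convex cone different from $X$, so some $c\ne0$ is nonpositive on it. Let $v\in V$ and $c(v)<0$. Then $-v\notin Q$, so $f'(0,v)<0$ and $tv\in N$ for small $t>0$.

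A functional which vanishes on $N$ therefore vanishes on the nonempty set $V\cap\{c<0\}$. By Lemma 3.1, it is a multiple of $c$, and so it is zero. Hence $N$ has affine hull $X$. One of the convex sets $\{f\le-1/k\}$ then has affine hull $X$, and thus has nonempty interior. This proves (S).

Finally, suppose that $V$ misses a wedge $\{\varphi_1>0\}\cap\{\varphi_2>0\}$. As $V=-V$, we have $\varphi_1\varphi_2\le0$ on $V$. The independent functionals $\varphi=\varphi_1+\varphi_2$ and $\psi=\varphi_1-\varphi_2$ then satisfy
$$|\varphi|\le|\psi|\quad\text{on }V.\tag{8}$$
We may assume that $\psi$ is not identically zero on $V$. Indeed, otherwise $\varphi$ also vanishes on $V$, and we replace $\psi$ by any functional which does not; this preserves (8) and independence. Put
$$g=\max\big[\psi,\ \min[0,\,2\psi+|\varphi|]\big].$$
This function is continuous and positively homogeneous. It is quasiconvex, being the maximum of a linear function and a nondecreasing function of a convex function.

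By (8), $g=\psi$ on $V$, so $g$ satisfies the hypotheses of (b) at $0$. Take $h$ with $\varphi(h)=2$ and $\psi(h)=-1$. Then $g'(0,h)=0$ and $g'(0,-h)=1$, so $g$ is not Gâteaux-differentiable at $0$. Hence (b) implies (c). $\square$

**Example 3.1.** Let $\dim X\ge2$, and let the vectors $y_i$ have dense linear span. The lines spanned by the nonzero vectors $y_i+ry_j$, with $r$ rational, meet every wedge. Indeed, a continuous linear map of $X$ onto $\mathbb R^2$ sends some pair $y_i,y_j$ to a basis.

Thus countably many lines suffice in Theorem 3.1 when $X$ is separable. On $\mathbb R^n$, they can be taken in the coordinate planes. Finitely many lines never suffice, since their image in $\mathbb R^2$ is not dense.

There are $n(n-1)/2$ coordinate planes in $\mathbb R^n$, but a number of planes linear in $n$ is enough. The parity argument in the next proof is borrowed from the work of Conca, Edidin, Hering and Vinzant on phase retrieval (Ref. 13, Proposition 5.4).

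**Corollary 3.1.** Let $n\ge2$ and $a(t)=(1,t,\dots,t^{n-1})$. For $k=1,\dots,2n-3$, let $\Pi_k$ be the plane spanned by $a(k)$ and $a'(k)$. Let $f$ be quasiconvex on $\mathbb R^n$. If its restrictions to the planes $x_0+\Pi_k$ are differentiable at $x_0$, and their derivatives are not all zero, then $f$ is Fréchet-differentiable at $x_0$.

If $n=2^s+1$ with $s\ge1$ an integer, no nonempty family of fewer than $2n-3$ planes has this property, even for continuous $f$.

**Proof.** Consider finitely many planes with bases $(a_k,b_k)$. Their union meets every wedge if and only if no independent pair $\varphi,\psi$ satisfies
$$\varphi(a_k)\psi(b_k)-\varphi(b_k)\psi(a_k)=0,\qquad\text{for all }k.\tag{9}$$
Indeed, if one of these determinants is nonzero, $(\varphi,\psi)$ maps the corresponding plane onto $\mathbb R^2$. If they all vanish, the image of the union lies in finitely many lines. It then misses an open sector, whose inverse image is a wedge.

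For independent $\varphi,\psi$, the polynomials $P=\varphi\circ a$ and $R=\psi\circ a$ are independent and have degree at most $n-1$. The polynomial $PR'-P'R$ is nonzero, because $R/P$ is not constant. Its degree is at most $2n-4$, because the terms of degree $2n-3$ cancel. So it cannot vanish at all of $1,\dots,2n-3$. Thus (9) fails for the planes $\Pi_k$, and Theorem 3.1 applies.

For the last assertion, note that the equations (9) are real linear equations in $\varphi\wedge\psi$. In its Plücker embedding, the Grassmannian of two-dimensional subspaces of $\mathbb C^n$ is defined over $\mathbb R$ and has dimension $2n-4$. Its degree is the Catalan number
$$\frac{(2n-4)!}{(n-2)!\,(n-1)!}$$
(Ref. 14, Lecture 19), which is odd when $n-2=2^s-1$.

A general real projective subspace of codimension $2n-4$ therefore meets the Grassmannian in an odd number of points. Complex conjugation permutes these points, so one of them is real. By compactness of the real Grassmannian, every real projective subspace of codimension at most $2n-4$ contains a real point of the Grassmannian.

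Hence, for at most $2n-4$ planes, (9) has an independent real solution. Statement (b) of Theorem 3.1 then fails. The function $g$ constructed in its proof is linear on each of the planes, so it is the required counterexample. $\square$

The assumption that one derivative is nonzero is essential. Without it, many more lines are needed.

**Theorem 3.2.** Let $V$ be a family of lines in $X$.

(a) Differentiability along $V$ at a point implies Gâteaux-differentiability there, for all upper semicontinuous quasiconvex functions, if and only if $V$ is dense and every sequence in $X^*$ which tends to $0$ pointwise on $V$ is weak$^*$ null.

(b) Let $X=\mathbb R^n$. Differentiability along $V$ at a point implies Fréchet-differentiability there, for all quasiconvex functions, if and only if $V=\mathbb R^n$.

**Proof.** (a) Assume the two conditions on $V$. Being dense, $V$ meets every wedge. By Theorem 3.1, we may suppose that $f'(0,\cdot)=0$ on $V$.

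The open set $\{f<0\}$ is either empty or contains a point $b\in V$. In both cases, using Lemma 2.1(a) in the second, $\liminf_{t\to0_+}f_t(h)\ge0$ for every $h$.

Suppose that $f_{t_k}(h)\ge a>0$ for some $h$ and some $t_k\to0_+$. Separation gives $\varphi_k\in X^*$ with $\varphi_k(h)=1$ and $\varphi_k\le1$ on the open convex neighborhood $\{f_{t_k}<a\}$ of $0$. For $v\in V$ and $M\in\mathbb R$, this neighborhood contains $Mv$ for large $k$. Hence $\varphi_k\to0$ pointwise on $V$, but not at $h$, contrary to the assumption. So $f$ has Gâteaux-derivative $0$.

Conversely, suppose that $V$ is not dense. There are $b\neq0$ and a continuous seminorm $q$ such that $q(v-b)\ge1$ for all $v\in V$. Take $\varphi\in X^*$ with $\varphi(b)=1$, and put
$$g(x)=\min[0,\ q(x-\varphi(x)b)-\varphi(x)].$$
This function is continuous, quasiconvex and positively homogeneous. If $g(x)<0$, then $\varphi(x)>0$ and $q(x/\varphi(x)-b)<1$. So $g$ vanishes on $V$. As $g(b)=-1$ and $g(-b)=0$, it is not Gâteaux-differentiable at $0$.

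Suppose now that $V$ is dense, and that $\varphi_k\to0$ pointwise on $V$ but not on $X$. The function of Lemma 2.3 has zero derivative along $V$. By density, its Gâteaux-derivative at $0$ could only be $0$, and Lemma 2.3 excludes this.

(b) Sufficiency is Proposition 3.7 of Ref. 1; it also follows from Theorems 2.1 and 3.1. If $b\notin V$, put $g(tb)=-t$ for $t>0$, and $g=0$ elsewhere. This function is quasiconvex, vanishes on $V$, and is not differentiable at $0$. $\square$

On $\mathbb R^n$, the condition in (a) reduces to density. On a Banach space, every dense nonmeager $V$ satisfies it, by the Banach–Steinhaus theorem. In both cases, Corollary 2.1 improves the conclusion to Hadamard-differentiability.

## 4. Functions Which Are Not Upper Semicontinuous

In this section, $X$ is a Banach space. We say that $f$ has the *Baire property* if all the sets $\{f<\lambda\}$ have it. This holds for Borel functions, in particular for lower semicontinuous ones.

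Recall Pettis's theorem: if $C$ is nonmeager and has the Baire property, then $C+C$ has nonempty interior. If $C$ is also convex, then $C$ itself has nonempty interior.

**Proposition 4.1.** Let $f$ be a quasiconvex function with the Baire property, differentiable along every line at $x_0$. Assume one of the following:

(i) $f'(x_0,\cdot)$ is not identically zero;

(ii) $\{f<f(x_0)\}$ is nonmeager;

(iii) $x_0$ is a local minimizer.

Then $f$ is Hadamard-differentiable at $x_0$. If, moreover, $f$ is $\beta$-differentiable at $x_0$ and every $\beta$-null sequence is $\gamma$-null, then $f$ is $\gamma$-differentiable at $x_0$.

**Proof.** We first show that (i) implies (ii). The function $d=f'(0,\cdot)$ is quasiconvex, as a pointwise limit of the $f_t$. It is also odd and positively homogeneous. So $Z=\{d=0\}$ is a subspace.

Let $D=\{d<0\}$ and $v\in D$. For $w\in Z$, we have $d(v+w)\le0$ and $v+w\notin Z$, so $v+w\in D$. Thus
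$$X=D\cup(-D)\cup(D-v),$$
and $D$ is nonmeager. Since $D\subset\bigcup_{m\ge1}m\{f<0\}$, (ii) follows.

Under (ii), some convex set $\{f<-1/k\}$ is nonmeager, so (S) holds.

In part (A) of the proof of Theorem 2.1, admissibility was used only to show that the sets $C_k$ are eventually neighborhoods of $0$. We check this in each of two cases.

*Case 1, where $d\neq0$.* Proposition 3.1, with $V=X$, shows that $f$ is Hadamard-differentiable with derivative $c=p$. Since $p(u)=l<a$, the sets $C_k$ are neighborhoods of $0$ for large $k$. Part (A) and Lemma 2.2 give the second assertion.

*Case 2, where $d=0$.* Here $u=0$ and $a>0$. Since $f$ is continuous at $0$ along each line, the symmetric convex set $C_k\cap(-C_k)$ is absorbing, hence nonmeager. It has the Baire property, so it is a neighborhood of $0$. Part (A) therefore applies.

The bound (1) is immediate under (iii), and follows from Lemma 2.1(a) under (ii). This proves the second assertion. The first is the special case of the bornologies of finite and compact sets. $\square$

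The following examples exist in every infinite-dimensional Banach space. The first shows that the assumption that one of (i)–(iii) holds cannot be omitted. It also shows that lower semicontinuity cannot replace upper semicontinuity in Theorem 2.1.

**Example 4.1.** Let $y_0,y_1,\dots$ be independent unit vectors, and put $h_k=y_0+y_k/k$ for $k\ge1$. Let $K_m$ be the convex hull of the vectors $h_k/k$, $k\le m$. Put $f(x)=-1/m$ if $m$ is the least index with $x\in K_m$, and $f(x)=0$ if there is no such index.

Each set $\{f\le\lambda\}$ is empty, one of the $K_m$, or $X$. So $f$ is quasiconvex and lower semicontinuous. As the $h_k$ are independent, $\bigcup_mK_m$ misses $0$ and meets each line through $0$ at most once. Hence $f$ has Gâteaux-derivative $0$ at the origin. But $h_k\to y_0$ and $f_{1/k}(h_k)=-1$, so $f$ is not Hadamard-differentiable there.

The second example shows that the Baire property cannot be omitted, even under (i).

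**Example 4.2.** Let $c\in X^*$, $c\neq0$, and let $\ell$ be a discontinuous linear functional. Put $f=c$ on $\{|\ell|\le1\}$, and $f=c^+$ elsewhere.

The set $\{f\le\lambda\}$ equals $\{c\le\lambda\}$ for $\lambda\ge0$, and $\{c\le\lambda\}\cap\{|\ell|\le1\}$ for $\lambda<0$. So $f$ is quasiconvex. Its Gâteaux-derivative at $0$ is $c$. Take $h$ with $c(h)=-1$, and $h_k\to h$ with $|\ell(h_k)|>k$. Then $f_{1/k}(h_k)\ge0$, so $f$ is not Hadamard-differentiable at $0$.
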